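# Adaptive density estimation with vanilla GANs in all $L_r$ norms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the vanilla generative adversarial network (GAN), trained on $n$ real and $n$ fake samples, as an estimator of a $d$-dimensional density $p^*$ of unknown smoothness $\beta>0$. We construct classes of generator and discriminator networks, neither depending on $\beta$, such that every solution of the unpenalized minimax problem has $L_r$ error of order $((r\wedge\log n)/n)^{\beta/(2\beta+d)}$, simultaneously for all $1\le r\le\infty$. Analogous bounds hold for derivatives, and all the bounds are minimax optimal uniformly in $r$. In particular, the rate $(\log n/n)^{2\beta/(2\beta+d)}$, previously obtained for the Jensen-Shannon (JS) divergence with known $\beta$, holds adaptively for the squared supremum norm. The JS divergence of the same estimate carries no logarithm. We also prove an oracle inequality that does not involve the covering numbers of the generator class.

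**Keywords and phrases:** generative model, adaptive estimation, supremum norm, oracle inequality, Jensen-Shannon risk.

## 1. Introduction

A GAN learns a distribution by training a generator $g$, which turns latent noise into fake observations, against a discriminator $D$, which tries to tell them from the data. In the vanilla GAN of Goodfellow et al. [2014], the payoff is the logistic log-likelihood, and an unrestricted discriminator makes the generator minimize the JS divergence. Biau et al. [2020] bounded the statistical error by $n^{-1/2}$ for parametric classes. Asatryan et al. [2020] reached about the same order for Hölder balls of sufficiently smooth generators. Belomestny et al. [2021] proved the fast rate

$$\mathrm{JS}(p_{\hat g},p^*)\lesssim\Big(\frac{\log n}{n}\Big)^{\frac{2\beta}{2\beta+d}}\tag{1}$$

for a density of smoothness $\beta\ge1$. The journal version of that work [Puchkin et al., 2024], which assumes $\beta>2$, adds a lower bound of order $n^{-2\beta/(2\beta+d)}$. Weaker losses of Wasserstein type are treated by Liang [2021] and Stéphanovitch et al. [2024], among others.

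The bound (1) has three limitations. The networks are chosen using the unknown $\beta$. The loss is an integral, so it gives only poor control of narrow spikes in the generated density. Finally, the rate misses the lower bound by a logarithmic factor. We remove all three limitations with a single GAN.

**Model** As in Puchkin et al. [2024], the sample space and the latent space are both $\mathsf X=[0,1]^d$. We observe i.i.d. vectors $X_1,\dots,X_n$ with density $p^*$ and, independently, draw i.i.d. vectors $Y_1,\dots,Y_n$ from a known density $\phi$. Generators are smooth bijections of $\mathsf X$, so $g(Y_1)$ has the density

$$p_g=\big(\phi/|\det\nabla g|\big)\circ g^{-1}.\tag{2}$$

The empirical payoff is

$$L_n(g,D)=\frac1{2n}\sum_{i=1}^n\log D(X_i)+\frac1{2n}\sum_{i=1}^n\log\big(1-D(g(Y_i))\big).$$

Given classes $\mathcal G$ and $\mathcal D$, a *GAN estimate* is any $\hat g\in\mathcal G$ with

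$$\max_{D\in\mathcal D}L_n(\hat g,D)\le\inf_{g\in\mathcal G}\max_{D\in\mathcal D}L_n(g,D)+n^{-5}.\tag{3}$$

The tolerance only serves to guarantee that a solution exists.

**Contributions**

- We construct neural network classes $\mathcal G$ and $\mathcal D$ that use neither $\beta$ nor the Hölder radius. With high probability, every GAN estimate satisfies
$$\|\partial^\gamma(p_{\hat g}-p^*)\|_r\lesssim\Big(\frac{r\wedge\log n}{n}\Big)^{\frac{\beta-|\gamma|}{2\beta+d}}\qquad\text{for all } r\in[1,\infty],\ |\gamma|<\beta\tag{4}$$
(Theorem 2). No penalty, validation sample or smoothing of the data is added to (3). We know of no earlier optimal supremum norm rate, and no earlier adaptive optimal rate, for the density produced by a vanilla GAN.

- We prove an oracle inequality for an arbitrary subset $\mathcal G$ of a Hölder ball of generators (Theorem 1). It contains neither the covering numbers of $\mathcal G$ nor an approximation error of the discriminators.

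- We show that (4) cannot be improved, including its dependence on $r$ (Theorem 3).

**Notations** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_r$ for the norm of $L_r(\mathsf X)$. For a multi-index $\gamma$, $\partial^\gamma$ is the corresponding partial derivative, of order $|\gamma|$. The norm $\|f\|_{C^k}$ is the largest supremum on $\mathsf X$ of the absolute value of a derivative of order at most $k$. For $\alpha>0$ and $k=\lceil\alpha\rceil-1$, put

$$\|f\|_{\mathcal H^\alpha}=\|f\|_{C^k}\vee\max_{|\gamma|=k}\sup_{x\ne y}\frac{|\partial^\gamma f(x)-\partial^\gamma f(y)|}{(1\wedge\|x-y\|)^{\alpha-k}},$$

with a maximum over components for vector-valued $f$. The ball of radius $H$ is denoted by $\mathcal H^\alpha(H)$. Note that $\|f\|_{\mathcal H^{\alpha'}}\le2\sqrt d\,\|f\|_{\mathcal H^\alpha}$ for $\alpha'\le\alpha$. A map is called *$\Lambda$-regular* if it is a $C^1$ bijection of $\mathsf X$ and all singular values of its Jacobian lie in $[\Lambda^{-1},\Lambda]$.

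The laws of $X_1$ and $g(Y_1)$ are $P^*$ and $Q_g$, and their empirical versions are $P_n$ and $Q_{g,n}$. We abbreviate $\int f\,d\mu$ to $\mu f$. The JS divergence is $\mathrm{JS}(p,p')=\frac12\mathrm{KL}(p,\frac{p+p'}2)+\frac12\mathrm{KL}(p',\frac{p+p'}2)$.

Our networks use the ReQU activation $\sigma(x)=(x\vee0)^2$. Since $x^2=\sigma(x)+\sigma(-x)$ and $4xy=(x+y)^2-(x-y)^2$, they compute products and polynomials exactly.

## 2. Assumptions

Fix $\Lambda>1$, $\Phi\ge1$ and a confidence exponent $\kappa\ge1$. These numbers are known to the statistician, whereas $\beta>0$ and $H\ge1$ need not be.

**Assumption A$\phi$.** We have $\phi\in\mathcal H^\beta(H)$ and $\Phi^{-1}\le\phi\le\Phi$.

**Assumption A$p^*$.** We have $p^*=p_{g^*}$ for a $\Lambda$-regular map $g^*\in\mathcal H^{1+\beta}(H)$.

**Assumption A$\mathcal G$.** Every $g\in\mathcal G$ is $2\Lambda$-regular and belongs to $\mathcal H^{1+\beta}(H)$.

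The first two conditions are those of Belomestny et al. [2021], specialized to the cube. The uniform latent density satisfies A$\phi$ for every $\beta$. The third condition is their assumption on generators without the covering number bound, and the factor 2 in it is only a convenience. It is used in Theorem 1 alone.

Throughout, $C$, $n_0$ and the constants hidden in $\lesssim$ depend only on $d,\Lambda,\Phi,\kappa,\beta,H$. Constants with a subscript $m$ depend only on the integer $m$ and on $d,\Lambda,\Phi,\kappa$. The values of $C$ and $C_m$ may change from line to line.

We now describe the discriminators. Let $n\ge16$ and $\ell=\lceil\log n\rceil$, so that $\ell\le\sqrt n$. For $b>0$ put

$$s(b)=\frac b{2b+d},\qquad\psi_r(b)=\Big(\frac rn\Big)^{s(b)},\qquad w(b)=n^{-s(b)}.$$

A *scale* is a pair $(r,b)$ with $r\in\{2,\dots,\ell\}$ and $b\in\mathfrak B=\{1/\ell,2/\ell,\dots,\ell\}$. To each scale we attach

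$$m=\lceil b\rceil,\qquad K=\big\lfloor(n/r)^{1/(2b+d)}\big\rfloor,\qquad J=\{0,\dots,K-1\}^d,$$

and the cells $I_j=(j+\mathsf X)/K$, $j\in J$. The definition of $K$ gives

$$rK^d\le n,\qquad\sqrt{rK^d/n}\le\psi_r(b),\qquad K^{-b}\le2^m\psi_r(b),\qquad\log(2K)\ge\frac{\log n}{4b+2d}.\tag{5}$$

For a multi-index $a$, let

$$\chi_a(t)=t^a\prod_{i=1}^d\sigma(t_i)\sigma(1-t_i),\qquad\chi_{a,j}(x)=\chi_a(Kx-j).$$

The function $\chi_a$ is Lipschitz on $\mathbb R^d$, takes values in $[0,1]$ and vanishes outside $\mathsf X$. Let $c_m\ge1$ be the constants of Proposition 1 below.

**Assumption A$\mathcal D(q)$.** Here $q\in\{2,3,\dots\}\cup\{\infty\}$. The class $\mathcal D$ consists of the functions

$$D=\frac12\Big(1+\frac{\sqrt{3w(b)}}{n^2}+\frac f{n^4}\Big),\qquad f=\frac{w(b)}{c_m\psi_r(b)}\sum_{j\in J}\theta_j\chi_{a,j},\tag{6}$$

where $(r,b)$ is a scale with $r\le q$, $|a|\le m$, and $K^{-d}\sum_j|\theta_j|^{r/(r-1)}\le1$.

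These are ReQU networks. Since $|\theta_j|\le K^d\le n$, we have $\|f\|_\infty\le n$ and $|2D-1|\le2n^{-2}$. The constant term in (6) lowers the payoff by an amount proportional to the noise level of the scale, which prevents fine scales from dominating the game.

**Remark 1.** Put $p_{\max}=\Phi(2\Lambda)^d$. By (2), $p_{\max}^{-1}\le p_g\le p_{\max}$ for every $2\Lambda$-regular $g$. Apply the inequalities $t^2\le(1+t)\log(1+t)+(1-t)\log(1-t)\le2t^2$ with $t=(p_g-p^*)/(p_g+p^*)$. If $p^*\le p_{\max}$, we obtain

$$\frac{\|p_g-p^*\|_2^2}{8p_{\max}}\le\mathrm{JS}(p_g,p^*)\le\frac{p_{\max}}2\|p_g-p^*\|_2^2.\tag{7}$$

## 3. Main results

We start with an oracle inequality. It requires no smoothness of $p^*$.

**Theorem 1.** *Let $\beta>0$. Assume A$\phi$, A$\mathcal G$ and A$\mathcal D(q)$, and let $p^*$ be any density on $\mathsf X$ bounded by $p_{\max}$. For $n\ge n_0$, with probability at least $1-n^{-\kappa}$, every GAN estimate satisfies*

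$$\|p_{\hat g}-p^*\|_r\lesssim(r\wedge\log n)^{\frac\beta{2\beta+d}}\Big(\inf_{g\in\mathcal G}\|p_g-p^*\|_q+n^{-\frac\beta{2\beta+d}}\Big)\qquad\text{for all }r\in[1,q].$$

*In particular, for $q=2$,*

$$\mathrm{JS}(p_{\hat g},p^*)\lesssim\inf_{g\in\mathcal G}\mathrm{JS}(p_g,p^*)+n^{-\frac{2\beta}{2\beta+d}}.$$

The closest results are Theorem 1 of Belomestny et al. [2021] and its counterpart in Puchkin et al. [2024]. Their bounds contain an approximation error of $\mathcal D$ and a term $(d_{\mathcal G}+d_{\mathcal D})\log n/n$, where $d_{\mathcal G}$ and $d_{\mathcal D}$ are the dimensions of the two classes. They are therefore uninformative for generators with more than $n$ parameters.

Theorem 1 applies to networks of any size and even to the whole ball in A$\mathcal G$. Infinite-dimensional classes of this kind were studied by Asatryan et al. [2020], whose chaining argument needs high smoothness. Here every $\beta>0$ is allowed. On the other hand, the earlier oracle inequalities have leading constant one and cover general discriminator classes, and Theorem 1 has neither property.

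The class $\mathcal G$ in Theorem 1 still depends on $\beta$. Our main result removes this dependence.

**Theorem 2.** *Let $\mathcal D$ be given by A$\mathcal D(\infty)$. There is a finite class $\mathcal G$ of ReQU networks, each a $2\Lambda$-regular map, which is built from $n,d,\Lambda,\Phi,\kappa$ and $\phi$ alone and has the following property. Let $\beta>0$ and $H\ge1$ be any numbers for which A$\phi$ and A$p^*$ hold. For $n\ge n_0$, with probability at least $1-n^{-\kappa}$, every GAN estimate satisfies*

$$\|\partial^\gamma(p_{\hat g}-p^*)\|_r\lesssim\Big(\frac{r\wedge\log n}n\Big)^{\frac{\beta-|\gamma|}{2\beta+d}}\qquad\text{for all }r\in[1,\infty]\text{ and }|\gamma|<\beta.$$

*In particular, on the same event,*

$$\|p_{\hat g}-p^*\|_\infty^2\lesssim\Big(\frac{\log n}n\Big)^{\frac{2\beta}{2\beta+d}},\qquad\mathrm{JS}(p_{\hat g},p^*)\lesssim n^{-\frac{2\beta}{2\beta+d}}.\tag{8}$$

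Both bounds in (8) also hold in expectation, because the losses are bounded and $\kappa\ge1$. Each of them implies (1). By contrast, interpolating between (1) and a Hölder bound on $p_{\hat g}$ gives a supremum norm rate whose exponent is too small by the factor $2\beta/(2\beta+d)$. For $\beta>1$, Theorem 2 also shows that the GAN learns the score:

$$\int\|\nabla\log p_{\hat g}-\nabla\log p^*\|^2\,p^*\lesssim n^{-2(\beta-1)/(2\beta+d)}.$$

Two related results on GANs should be mentioned. Uppal et al. [2020] obtain adaptivity by building a wavelet thresholding estimate into the adversarial problem, whereas (3) uses the raw samples. Stéphanovitch et al. [2024] construct, for known $\beta$, one Wasserstein GAN that is optimal up to logarithms for a range of Hölder integral probability metrics. Those metrics are weaker than $L_1$.

**Theorem 3.** *Let $\phi\equiv1$, $H>1$, $\beta>0$ and $|\gamma|<\beta$. There is $c=c(d,\beta,H,\Lambda)>0$ such that, for all $n\ge n_0$ and $r\in[1,\infty]$,*

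$$\inf_{\hat f}\sup_{p^*}\ \mathbb P\Big(\|\hat f-\partial^\gamma p^*\|_r\ge c\Big(\frac{r\wedge\log n}n\Big)^{\frac{\beta-|\gamma|}{2\beta+d}}\Big)\ge\frac12.$$

*The infimum is over all estimators, and the supremum is over the densities satisfying A$p^*$.*

Being optimal in $L_2$ and $L_\infty$ at once is delicate even for classical estimators, because the two losses call for different bandwidths. Schmidt-Hieber [2013] solved this problem in the univariate white noise model, with the bound $\sqrt r\,n^{-s(\beta)}\wedge(\log n/n)^{s(\beta)}$. We borrow from that work the idea of monitoring $r$-th moments for $r$ up to about $\log n$.

Several other ingredients have precedents. Multiscale tests of residuals go back to Nemirovski; see Grasmair et al. [2018]. Subtracting a noise level at each scale follows Goldenshluger and Lepski [2011]. Estimation over separated nets is classical [Yatracos, 1985, Birgé, 2006]. Gao et al. [2019] used small output weights to make the logistic payoff behave like moment matching.

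Two steps are specific to the present problem. First, we control the fake sample uniformly over an infinite-dimensional set of generators, using the fact that on each cell they are close to one finite-dimensional family. Second, we thin out the generator class so that (3) selects the smoothness by itself.

Like the theorem it improves, Theorem 2 asserts the existence of suitable classes and is not an algorithm. Our generators are polynomials of degree $n^2$ in each variable, so their size is polynomial in $n$ but larger than in Belomestny et al. [2021]. We also need the bound $\Lambda$, and we treat only polynomially small failure probabilities.

## 4. Proofs of the main results

**Proof of Theorem 1.**

**Step 1.** We first express smoothness in a form that does not refer to $H$. Put $\rho=(2\Lambda+1)\sqrt d$. For a given scale, let $B_j=\{y\in\mathsf X:\|Ky-j\|\le\rho\}$, a convex set containing $I_j$. We call a $2\Lambda$-regular map $g$ *admissible at the scale $(r,b)$* if $p_g\in C^{m-1}$ and the following holds for every $j\in J$. There are a polynomial map $\pi$ of total degree at most $m+1$ and a polynomial $\tilde\pi$ of total degree at most $m$ such that

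$$\sup_{y\in B_j}\|Kg(y)-\pi(Ky-j)\|\le K^{-b},\qquad\big\|p_g((j+\cdot)/K)-\tilde\pi\big\|_{C^{m-1}}\le K^{-b}.\tag{9}$$

For $b\in\mathfrak B$, let $\mathcal T_b$ be the set of maps admissible at all scales $(r,b')$ with $b'\le b$. These sets decrease as $b$ grows, and they depend on neither $\beta$ nor $H$.

**Proposition 1.** *There are constants $c_m\ge1$ such that, for every scale $(r,b)$ and for the seminorm*

$$|\mu|_{r,b}=\max_{|a|\le m}\Big(K^{-d}\sum_{j\in J}\big|K^d\mu\chi_{a,j}\big|^r\Big)^{1/r},$$

*each of the following holds with probability at least $1-n^{-\kappa-2}$.*

*(i) $|\hat P-P|_{r,b}\le c_m\psi_r(b)$, where $P$ is any fixed law on $\mathsf X$ with density at most $p_{\max}$, and $\hat P$ is the empirical measure of $n$ independent draws from $P$.*

*(ii) $|Q_{g,n}-Q_g|_{r,b}\le c_m\psi_r(b)$ for all $g\in\mathcal T_b$.*

The proof is in Appendix A.1.

**Step 2.** We measure the quality of a generator by

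$$\mathcal E(g)=\max_{(r,b):\,r\le q}w(b)\Big(\frac{\|p_g-p^*\|_r}{\psi_r(b)}-1\Big)_+.\tag{10}$$

The next statement, proved in Appendix A.2, is used for both upper bounds.

**Proposition 2.** *There are constants $A_m>0$ with the following property. Let $\mathcal G$ be any class of $2\Lambda$-regular maps, let $p^*\le p_{\max}$, assume A$\mathcal D(q)$, and fix $\bar g\in\mathcal G$. With probability at least $1-n^{-\kappa}$,*

$$\|\partial^\gamma(p_{\hat g}-p_{g^\circ})\|_r\le A_m\Big(\frac rn\Big)^{\frac{b-|\gamma|}{2b+d}}\Big(1+\frac{\mathcal E(\bar g)}{w(b)}\Big)\tag{11}$$

*for every GAN estimate $\hat g$, every scale $(r,b)$ with $r\le q$ and $\hat g\in\mathcal T_b$, every $g^\circ\in\mathcal T_b$ with $\mathcal E(g^\circ)\le\mathcal E(\bar g)$, and every $|\gamma|<b$. If $r=\ell$, the norm on the left may be replaced by $\|\cdot\|_\infty$.*

**Step 3.** We record two elementary facts. First, for $0\le k<\beta$, the derivative of $b\mapsto(b-k)/(2b+d)$ is at most $(d+2\beta)/d^2$. Hence

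$$\Big(\frac rn\Big)^{\frac{b-k}{2b+d}}\lesssim\Big(\frac rn\Big)^{\frac{\beta-k}{2\beta+d}}\qquad\text{if }0\le\beta-b\lesssim\frac1{\log n}\text{ and }1\le r\le n.\tag{12}$$

Second, for $r\in[1,\infty]$ put $\bar r=(\lceil r\rceil\vee2)\wedge\ell$. Then $\bar r\le2(r\wedge\log n)$, and (11) at the scale $(\bar r,b)$ also bounds the $L_r$ norm. Indeed, either $r\le\bar r$, or $\bar r=\ell$ and the supremum norm version applies.

By Lemma 2 in Appendix A.3, $\mathcal G\subseteq\mathcal T_{b^*}$ for some $b^*\in\mathfrak B$ with $0<\beta-b^*\lesssim1/\log n$. Choose $\bar g\in\mathcal G$ with $\|p_{\bar g}-p^*\|_q$ within $w(\beta)$ of the infimum. Since $w(b)\le\psi_r(b)$, we have $\mathcal E(\bar g)\le\|p_{\bar g}-p^*\|_q$.

For $r\le q$, apply (11) at the scale $(\bar r,b^*)$ with $g^\circ=\bar g$ and $\gamma=0$. Using (12), we get

$$\|p_{\hat g}-p_{\bar g}\|_r\lesssim\bar r^{\,s(b^*)}\big(w(b^*)+\mathcal E(\bar g)\big)\lesssim(r\wedge\log n)^{s(\beta)}\big(w(\beta)+\|p_{\bar g}-p^*\|_q\big).$$

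The triangle inequality gives the first claim, and (7) gives the second. $\square$

**Proof of Theorem 2.**

**Step 1: the generators.** Let $\mathcal P_b$ consist of the maps in $\mathcal T_b$ whose components are polynomials of degree at most $n^2$ in each variable. They are ReQU networks. Define the norm

$$N_b(u)=\max_{r\in\{2,\dots,\ell\}}\|u\|_r/\psi_r(b).$$

Start from the empty set and run through $b\in\mathfrak B$ in decreasing order. As long as some $g\in\mathcal P_b$ satisfies

$$N_b(p_g-p_{g'})>2A_{\lceil b\rceil}\quad\text{for all previously selected }g',$$

select one such $g$ and give it the *label* $b$.

Each stage terminates. Indeed, for fixed $n$ the maps in $\mathcal P_b$ have uniformly bounded second derivatives. By (2) and Lemma 1, their densities are bounded and equicontinuous, hence totally bounded in the supremum norm.

Let $\mathcal G$ be the finite set of selected maps. Its construction involves neither $\beta$ nor $H$, and it has two properties.

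(a) For each $g\in\mathcal P_b$ there is $g'\in\mathcal G$ with label at least $b$ and $N_b(p_g-p_{g'})\le2A_{\lceil b\rceil}$.

(b) If $g\in\mathcal G$ has label $b$ and $g'\in\mathcal G$ has a larger label, then $N_b(p_g-p_{g'})>2A_{\lceil b\rceil}$.

**Step 2: the oracle.** Let $b^*$ be as in Lemma 2. Lemmas 2 and 3 give $\tilde g\in\mathcal P_{b^*}$ with $\|p_{\tilde g}-p^*\|_\infty\lesssim n^{-(\beta\wedge1)}\le w(\beta)$. By (a) and (12), there is a non-random $\bar g\in\mathcal G$ with label at least $b^*$ such that

$$\|p_{\bar g}-p^*\|_r\le M\psi_r(\beta),\qquad r=2,\dots,\ell,$$

where $1\le M\lesssim1$. We claim that

$$\mathcal E(\bar g)\le M^2w(\beta).\tag{13}$$

Fix a scale $(r,b)$ and put $\delta=s(\beta)-s(b)$. The corresponding term of (10) is at most $w(b)\big(M(r/n)^\delta-1\big)_+$. It vanishes unless $(n/r)^\delta<M$. In that case it is at most $Mw(\beta)r^\delta$, and $r\le n/r$ gives $r^\delta\le1\vee(n/r)^\delta\le M$. This proves (13).

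**Step 3: the GAN does not choose a rough generator.** We work on the event of Proposition 2. Let $\hat b$ be the label of a GAN estimate $\hat g$.

Suppose that $\hat b<b^*$. Then both $\hat g$ and $\bar g$ lie in $\mathcal T_{\hat b}$. Property (b) and inequality (11) with $g^\circ=\bar g$ yield

$$2A_{\lceil\hat b\rceil}<N_{\hat b}(p_{\hat g}-p_{\bar g})\le A_{\lceil\hat b\rceil}\Big(1+\frac{\mathcal E(\bar g)}{w(\hat b)}\Big).$$

Thus $w(\hat b)<\mathcal E(\bar g)\le M^2w(\beta)$, which means that $s(\beta)-s(\hat b)\le2\log M/\log n$. Since $s'\ge d/(2\beta+d)^2$ on $(0,\beta]$, we get $\beta-\hat b\lesssim1/\log n$.

Consequently, whether or not $\hat b<b^*$, the number $b=\hat b\wedge b^*$ satisfies

$$0<\beta-b\lesssim1/\log n,\qquad\hat g\in\mathcal T_b,\qquad g^*\in\mathcal T_b.$$

For $n\ge n_0$, every integer smaller than $\beta$ is also smaller than $b$. Since $\mathcal E(g^*)=0$, we may apply (11) at the scale $(\bar r,b)$ with $g^\circ=g^*$. By (13) and $w(b)\ge w(\beta)$,

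$$\|\partial^\gamma(p_{\hat g}-p^*)\|_r\le A_{\lceil\beta\rceil}(1+M^2)\Big(\frac{\bar r}n\Big)^{\frac{b-|\gamma|}{2b+d}}$$

for all $r\in[1,\infty]$ and $|\gamma|<\beta$. Now (12) gives (4), and (8) follows with the help of (7). $\square$

**Proof of Theorem 3.** In this proof put

$$\varrho=r\wedge\log n,\qquad K=\big\lceil(n/\varrho)^{1/(2\beta+d)}\big\rceil,\qquad\varepsilon=\lambda K^{-\beta},$$

where $\lambda>0$ is a small constant. Fix a nonzero smooth function $\zeta$ with compact support in $(0,1)^d$. For $S\subseteq\{0,\dots,K-1\}^d$, let

$$g_S(y)=y+\frac\varepsilon K\sum_{j\in S}\zeta(Ky-j)\,e_1,\qquad e_1=(1,0,\dots,0).$$

The perturbation has $\mathcal H^{1+\beta}$ norm at most $C\lambda$. For small $\lambda$, the first component of $g_S$ is increasing in $y_1$, and $g_S$ is the identity near the boundary of each cell. Hence $g_S$ maps each cell bijectively onto itself, is $\Lambda$-regular, and lies in $\mathcal H^{1+\beta}(H)$.

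Its density has the form $p_S=1+\sum_{j\in S}v(K\cdot-j)$, where $v$ is smooth and compactly supported in $(0,1)^d$. By (2) and a change of variables, $\|v\|_\infty\le C\varepsilon$ and $\|v\|_1=\varepsilon\|\partial_1\zeta\|_1$. Repeated integration along coordinate lines gives $\|v\|_1\le\|\partial^\gamma v\|_1\le\|\partial^\gamma v\|_r$. Therefore, for $S\ne S'$,

$$\|\partial^\gamma(p_S-p_{S'})\|_r\gtrsim\lambda K^{|\gamma|-\beta}\Big(\frac{|S\triangle S'|}{K^d}\Big)^{1/r},\qquad n\,\mathrm{KL}(p_S,1)\le n\|p_S-1\|_2^2\le C\lambda^2\varrho|S|.\tag{14}$$

Let $k=\lceil e^{\varrho+12}\rceil\wedge K^d$ and $R=\lfloor K^d/k\rfloor\ge K^d/(2k)$. For $n\ge n_0$ we have $k\ge2^{16}$, $\log k\gtrsim\varrho$ and $\log(2k)\le15r$.

Form $R$ disjoint groups of $k$ cells, and consider the $k^R$ sets $S$ consisting of one cell from each group. At most $2^Rk^{R/2}$ of them differ from a given one in fewer than $R/2$ groups. Greedy selection therefore gives at least $(\sqrt k/2)^R\ge k^{R/4}$ sets with pairwise $|S\triangle S'|\ge R$.

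Since $(R/K^d)^{1/r}\ge e^{-15}$, (14) shows that the corresponding functions $\partial^\gamma p_S$ are separated in $L_r$ by a constant multiple of $\lambda(\varrho/n)^{(\beta-|\gamma|)/(2\beta+d)}$. By Fano's inequality, any test among these sets has average error probability at least

$$1-\frac{C\lambda^2\varrho R+\log2}{(R/4)\log k}\ge\frac12,$$

provided that $\lambda$ is small. Applying this to the test that picks the $\partial^\gamma p_S$ nearest to $\hat f$ completes the proof. $\square$

## Appendix A: Technical results

We use the following consequence of Talagrand's inequality in the form of Bousquet [2002]. Let $Z=\sup_h|(\hat P-P)h|$, where $h$ runs over a class that is separable in the supremum norm and satisfies $|h|\le M_1$ and $Ph^2\le M_2$. Then, with an absolute constant $C'$,

$$\mathbb P\Big(Z>2\,\mathbb EZ+C'\sqrt{M_2t/n}+C'M_1t/n\Big)\le e^{-t},\qquad t>0.\tag{15}$$

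### A.1. Proof of Proposition 1

Let $\Pi$ be the set of polynomial maps $\pi:\mathbb R^d\to\mathbb R^d$ of total degree at most $m+1$ with $\sup_{\mathsf X}\|\pi\|\le\rho$. Put

$$\mathcal F=\{1\}\cup\{\chi_a\circ\pi:|a|\le m,\ \pi\in\Pi\}.$$

The set $\Pi$ is bounded in a finite-dimensional space, and the $\chi_a$ are Lipschitz. Hence the $\varepsilon$-covering number of $\mathcal F$ in the supremum norm on $\{\|t\|\le\rho\}$ is at most $(C_m/\varepsilon)^{C_m}$ for $\varepsilon\le1$.

For $f\in\mathcal F$ and $j\in J$, write $f^{[j]}=\mathbf 1_{B_j}\,f(K\cdot-j)$. With $P$ as in (i), set

$$Z_j=\sup_{f\in\mathcal F}\big|(\hat P-P)f^{[j]}\big|,\qquad V=\Big(\sum_{j\in J}Z_j^r\Big)^{1/r}.$$

We first show that, with probability at least $1-n^{-\kappa-2}$,

$$K^{d-d/r}\,V\le C_m\psi_r(b).\tag{16}$$

*The mean of $V$.* We have $P(B_j)\le C_mK^{-d}$. The $L_2(\hat P)$ norm of a function supported on $B_j$ is at most $\hat P(B_j)^{1/2}$ times its supremum norm. Symmetrization and Dudley's entropy bound [van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8] therefore give

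$$\mathbb EZ_j\le C_m\,\mathbb E\sqrt{\hat P(B_j)/n}\le C_m(nK^d)^{-1/2}.$$

Put $\eta=\sqrt{r/(nK^d)}$. By (5), $r/n\le\eta$. Integrating the tail bound (15) for $Z_j$, we get

$$(\mathbb EZ_j^r)^{1/r}\le C_m(\eta+r/n)\le C_m\eta.$$

Jensen's inequality now yields $\mathbb EV\le C_mK^{d/r}\eta$.

*Concentration of $V$.* By duality, $V$ is the supremum of $|(\hat P-P)h|$ over the functions

$$h=\sum_j\theta_jf_j^{[j]},\qquad f_j\in\mathcal F,\qquad\sum_j|\theta_j|^{r/(r-1)}\le1.$$

Since $r\ge2$, we have $\sum_j\theta_j^2\le1$. Each point lies in at most $(2\rho+1)^d$ of the sets $B_j$. Thus $|h|\le C_m$ and $Ph^2\le C_mK^{-d}$.

Take $t=(\kappa+2)\log n$. By (5), $t\le C_m(r+\log K)\le C_m\,rK^{d/r}$. Hence (15) shows that, with probability at least $1-n^{-\kappa-2}$,

$$V\le C_m\big(K^{d/r}\eta+K^{d/(2r)}\eta+K^{d/r}r/n\big)\le C_mK^{d/r}\eta.$$

As $K^d\eta\le\psi_r(b)$ by (5), this proves (16).

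*Proof of (i).* The identity map belongs to $\Pi$, so $|(\hat P-P)\chi_{a,j}|\le Z_j$. The claim follows from (16).

*Proof of (ii).* Let $P$ be the law of $Y_1$ and $\hat P$ the empirical measure of the latent sample. Fix $g\in\mathcal T_b$ and $j\in J$, and choose $i=i(j)\in J$ with $g^{-1}(j/K)\in I_i$. Both $g$ and $g^{-1}$ are $2\Lambda$-Lipschitz by Lemma 1. Hence

$$g^{-1}(I_j)\subseteq B_i,\qquad\|Kg(y)-j\|\le2\Lambda\sqrt d\quad\text{for }y\in I_i.$$

By the second relation, each $i$ equals $i(j)$ for at most $(2\rho+1)^d$ indices $j$.

Apply (9) at the index $i$ and subtract $j$ from the polynomial. This gives a polynomial map $\pi$ with $\|Kg(y)-j-\pi(Ky-i)\|\le K^{-b}$ on $B_i$. Taking $y\in I_i$ shows that $\sup_{\mathsf X}\|\pi\|\le2\Lambda\sqrt d+1\le\rho$, so $\pi\in\Pi$. Since $\chi_{a,j}\circ g$ vanishes outside $B_i$,

$$\big|\chi_{a,j}\circ g-(\chi_a\circ\pi)^{[i]}\big|\le C_mK^{-b}\mathbf 1_{B_i}.$$

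Because $1\in\mathcal F$, we have $\hat P(B_i)\le P(B_i)+Z_i$. It follows that

$$|(Q_{g,n}-Q_g)\chi_{a,j}|\le Z_i+C_mK^{-b}\big(Z_i+2P(B_i)\big)\le C_m\big(Z_{i(j)}+K^{-b-d}\big).$$

Summing $r$-th powers over $j$ gives

$$|Q_{g,n}-Q_g|_{r,b}\le C_m\big(K^{d-d/r}V+K^{-b}\big).$$

The right-hand side does not depend on $g$, so (16) and (5) finish the proof. $\square$

### A.2. Proof of Proposition 2

*The value of the inner problem.* Define

$$T(g)=\max_{(r,b):\,r\le q}w(b)\Big(\frac{|P_n-Q_{g,n}|_{r,b}}{c_m\psi_r(b)}-3\Big).$$

Put $\tau=n^{-2}$ and write the discriminator (6) as $D=(1+u)/2$, where $u=\tau\sqrt{3w(b)}+\tau^2f$. From $\|f\|_\infty\le n$ and $n\ge16$ we get $|u|\le2\tau$ and $|u^2-3\tau^2w(b)|\le4\tau^3n$. We have

$$2\big(L_n(g,D)+\log2\big)=P_n\log(1+u)+Q_{g,n}\log(1-u),$$

and $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$. The constant part of $u$ cancels in the linear term, so

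$$\Big|2\tau^{-2}\big(L_n(g,D)+\log2\big)-\big[(P_n-Q_{g,n})f-3w(b)\big]\Big|\le4\tau n+16\tau\le\frac5n.$$

By duality of the normalized $\ell_r$ norms, the maximum of the square bracket over $\mathcal D$ equals $T(g)$. Thus (3) implies

$$T(\hat g)\le T(\bar g)+12/n\le T(\bar g)+3w(b)\qquad\text{for every }b\in\mathfrak B,\tag{17}$$

where we used $w(b)\ge n^{-1/2}$.

*Local moments.* Apply Proposition 1(i) to $P^*$ and to $Q_{\bar g}$, and apply Proposition 1(ii), at every scale. There are at most $\ell^3\le n^{3/2}$ scales. All these bounds therefore hold together with probability at least $1-3n^{-\kappa-1/2}\ge1-n^{-\kappa}$. We work on this event.

If a signed measure $\mu$ has density $u$, Jensen's inequality on each cell gives $|\mu|_{r,b}\le\|u\|_r$. Hence

$$|P_n-Q_{\bar g,n}|_{r,b}\le2c_m\psi_r(b)+\|p_{\bar g}-p^*\|_r.$$

Since $c_m\ge1$, it follows that $T(\bar g)\le\mathcal E(\bar g)$. By (17), at every scale with $r\le q$,

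$$|P_n-Q_{\hat g,n}|_{r,b}\le c_m\psi_r(b)\big(6+\mathcal E(\bar g)/w(b)\big).$$

The condition $\mathcal E(g^\circ)\le\mathcal E(\bar g)$ gives

$$|P^*-Q_{g^\circ}|_{r,b}\le\|p^*-p_{g^\circ}\|_r\le\psi_r(b)\big(1+\mathcal E(\bar g)/w(b)\big).$$

If $\hat g\in\mathcal T_b$, the triangle inequality along $Q_{\hat g}$, $Q_{\hat g,n}$, $P_n$, $P^*$, $Q_{g^\circ}$ yields

$$|Q_{\hat g}-Q_{g^\circ}|_{r,b}\le9c_m\psi_r(b)\big(1+\mathcal E(\bar g)/w(b)\big).\tag{18}$$

*From moments to norms.* Let $v_j(t)=(p_{\hat g}-p_{g^\circ})((j+t)/K)$ for $t\in\mathsf X$. Then

$$\int v_j\chi_a=K^d(Q_{\hat g}-Q_{g^\circ})\chi_{a,j}.$$

By (9), $v_j$ is within $2K^{-b}$ in $C^{m-1}$ of a polynomial of degree at most $m$. On such polynomials, $\pi\mapsto\sum_{|a|\le m}|\int\pi\chi_a|$ is a norm, because its vanishing forces $\int\pi^2\chi_0=0$. Equivalence of norms in finite dimension gives

$$\|v_j\|_{C^{m-1}}\le C_m\Big(\sum_{|a|\le m}\Big|\int v_j\chi_a\Big|+K^{-b}\Big).$$

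Together with (18) and (5), this implies

$$W:=\Big(K^{-d}\sum_j\|v_j\|_{C^{m-1}}^r\Big)^{1/r}\le C_m\psi_r(b)\big(1+\mathcal E(\bar g)/w(b)\big).$$

If $|\gamma|<b$, then $|\gamma|\le m-1$, and therefore

$$\|\partial^\gamma(p_{\hat g}-p_{g^\circ})\|_r\le K^{|\gamma|}W,\qquad\|\partial^\gamma(p_{\hat g}-p_{g^\circ})\|_\infty\le K^{|\gamma|}K^{d/r}W.$$

It remains to note that $K^{|\gamma|}\psi_r(b)\le(r/n)^{(b-|\gamma|)/(2b+d)}$, and that $K^{d/r}\le n^{1/\ell}\le e$ when $r=\ell$. $\square$

### A.3. Auxiliary results

**Lemma 1.** *A $2\Lambda$-regular map $g$ preserves the interior and the boundary of $\mathsf X$, and both $g$ and $g^{-1}$ are $2\Lambda$-Lipschitz. If also $g\in\mathcal H^{1+\beta}(\sqrt dH)$ and A$\phi$ holds, then $\|p_g\|_{\mathcal H^\beta}\le C$.*

**Proof.** By compactness, $g$ is a homeomorphism. Invariance of domain, applied to $g$ and $g^{-1}$, gives the first claim. In the interior, both maps are $C^1$ with Jacobians of norm at most $2\Lambda$. Convexity of the cube gives the Lipschitz bounds.

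Let $k=\lceil\beta\rceil-1$. Differentiating (2) inductively, we find for $|\gamma|\le k$ that

$$\partial^\gamma p_g=\big(R_\gamma/(\det\nabla g)^{2|\gamma|+1}\big)\circ g^{-1}.$$

Here $R_\gamma$ is, up to sign, a fixed polynomial in the derivatives of $\phi$ of order at most $|\gamma|$ and those of $g$ of order at most $|\gamma|+1$. All these derivatives are bounded and $(\beta-k)$-Hölder with constant $C$. Since $|\det\nabla g|\ge(2\Lambda)^{-d}$ and $g^{-1}$ is Lipschitz, the same is true of $\partial^\gamma p_g$. $\square$

**Lemma 2.** *Assume A$\phi$. For $n\ge n_0$ there is $b^*\in\mathfrak B$ with $0<\beta-b^*\lesssim1/\log n$ such that $\mathcal T_{b^*}$ contains every $2\Lambda$-regular map $g\in\mathcal H^{1+\beta}(\sqrt dH)$.*

**Proof.** Consider a scale $(r,b)$ with $b<\beta$, and put $\alpha=\beta\wedge(b+1)$. Then $\lceil\alpha\rceil\in\{m,m+1\}$. By Lemma 1, $\|g\|_{\mathcal H^{1+\alpha}}$ and $\|p_g\|_{\mathcal H^\alpha}$ are at most $C$.

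Let $\pi$ be the Taylor polynomial at $0$, of degree $\lceil\alpha\rceil$, of $t\mapsto Kg((j+t)/K)$. Let $\tilde\pi$ be the Taylor polynomial at $0$, of degree $\lceil\alpha\rceil-1$, of $t\mapsto p_g((j+t)/K)$. Then both left-hand sides in (9) are at most $\bar CK^{-\alpha}$, where $\bar C\ge2$ depends only on $d,\beta,H,\Lambda,\Phi$.

Put $C_*=(8\beta+4d)\log\bar C$, and let $b^*$ be the largest element of $\mathfrak B$ not exceeding $\beta-C_*/\log n$. For $n\ge n_0$ it exists, and $\beta-b^*\le(C_*+1)/\log n$.

For $b\le b^*$ and $n\ge n_0$, we have $\alpha-b\ge C_*/\log n$, and (5) gives $\log K\ge\log n/(8\beta+4d)$. Thus $K^{\alpha-b}\ge\bar C$, and (9) holds. $\square$

The next lemma approximates $g^*$ by a polynomial map that is exactly onto the cube, as a supremum norm bound requires. The coupling argument in its proof is the standard one for Bernstein polynomials; see Lindvall [1982].

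**Lemma 3.** *Assume A$\phi$ and A$p^*$. For $n\ge n_0$, the tensor-product Bernstein polynomial $\tilde g$ of $g^*$, of degree $n^2$ in each variable, is $2\Lambda$-regular and belongs to $\mathcal H^{1+\beta}(\sqrt dH)$. Moreover, $\|p_{\tilde g}-p^*\|_\infty\lesssim n^{-(\beta\wedge1)}$.*

**Proof.** Let $N=n^2\ge\lceil\beta\rceil$. For $|\gamma|\le\lceil\beta\rceil$, let $\xi_\gamma(y)\in\mathsf X$ have independent coordinates, the $i$-th being $N^{-1}$ times the sum of a $\mathrm{Bin}(N-\gamma_i,y_i)$ variable and $\gamma_i$ independent uniform variables on $[0,1]$. By definition, $\tilde g(y)=\mathbb Eg^*(\xi_0(y))$.

Derivatives of Bernstein polynomials are averages of finite differences, and finite differences are averages of derivatives. This gives

$$\partial^\gamma\tilde g(y)=\lambda_\gamma\,\mathbb E\,\partial^\gamma g^*(\xi_\gamma(y)),\qquad\lambda_\gamma=\prod_{i=1}^d\frac{N!}{(N-\gamma_i)!\,N^{\gamma_i}}\le1.$$

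Couple the binomial variables for $y$ and $y'$ monotonically. Then $\mathbb E\|\xi_\gamma(y)-\xi_\gamma(y')\|\le\sqrt d\,\|y-y'\|$, and Jensen's inequality gives $\tilde g\in\mathcal H^{1+\beta}(\sqrt dH)$. For $|\gamma|\le1$ we have $\lambda_\gamma=1$ and $\mathbb E\|\xi_\gamma(y)-y\|\lesssim1/n$. Hence

$$\sup_{\mathsf X}\|\tilde g-g^*\|\lesssim n^{-1},\qquad\sup_{\mathsf X}\|\nabla\tilde g-\nabla g^*\|\lesssim n^{-(\beta\wedge1)}.\tag{19}$$

For $n\ge n_0$, the singular values of $\nabla\tilde g$ therefore lie in $[(2\Lambda)^{-1},2\Lambda]$. The map $\tilde g$ is also injective, because $(g^*)^{-1}$ is $2\Lambda$-Lipschitz and the Lipschitz constant of $\tilde g-g^*$ is smaller than $(2\Lambda)^{-1}$.

To prove surjectivity, we first check that $g^*$ maps each facet $F$ of the cube into a facet. Let $y$ lie in the relative interior of $F$. By Lemma 1, $g^*(y)\in\partial\mathsf X$. If two coordinates of $g^*(y)$ belonged to $\{0,1\}$, both coordinate functions would have an extremum at $y$. Their gradients would both be normal to $F$, and $\nabla g^*(y)$ would be singular. So the connected relative interior of $F$ is mapped into the union of the relative interiors of the facets. These are disjoint and open in $\partial\mathsf X$, so the image lies in one of them. By continuity, $g^*(F)$ lies in one facet.

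The value $\tilde g(y)$ is a convex combination of values of $g^*$, and for $y\in F$ only values on $F$ are involved. Thus $\tilde g(\mathsf X)\subseteq\mathsf X$ and $\tilde g(\partial\mathsf X)\subseteq\partial\mathsf X$. The image of $(0,1)^d$ is open by the inverse function theorem. It equals $\tilde g(\mathsf X)\cap(0,1)^d$, so it is also closed in $(0,1)^d$. By connectedness it is all of $(0,1)^d$, and compactness gives $\tilde g(\mathsf X)=\mathsf X$.

Finally, for every $y\in\mathsf X$,

$$p_{\tilde g}(\tilde g(y))-p^*(\tilde g(y))=\phi(y)\Big(\frac1{|\det\nabla\tilde g(y)|}-\frac1{|\det\nabla g^*(y)|}\Big)+p^*(g^*(y))-p^*(\tilde g(y)).$$

By (19) and Lemma 1, the right-hand side is at most $Cn^{-(\beta\wedge1)}$ in absolute value. $\square$
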